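\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\ucite}[1]{\textsuperscript{\cite{#1}}}
\newcommand{\rcg}{\rho_{\mathrm{cg}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}

\title{The Exact Convergence Factor of Image Operator Quasi-Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji proved that a quasi-Newton method whose correction direction is passed through an image operator terminates on an $n$-dimensional quadratic after at most $n$ updates, without exact line searches. For the convex Broyden family with unit steps, we strengthen this theorem to sharp statements that do not involve $n$. The number of updates is at most the number of distinct eigenvalues of $B_0^{-1}A$ other than one. If $A\preceq 2B_0$, the error after $k$ updates never exceeds the error after $k$ exact line searches. We determine the worst-case convergence factor in closed form in a range that contains both $B_0\succeq A$ and $B_0\preceq A$. The factor is the same for BFGS and DFP. For $B_0=\|A\|_2I$ and large condition number $\kappa$, it corresponds to $\sqrt3$ times the speed per iteration of exact line searches. We also show that unit steps give a rate $1-\Theta(\kappa^{-1/2})$ up to the sharp threshold $\lambda_{\max}(B_0^{-1}A)=9$. A rate of the same order is proved for the generalized PSB family with a scaled initial matrix.
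\end{abstract}

\section{Introduction}\label{s1}
We consider the quasi-Newton process
\begin{equation}\label{process}
x_{k+1}=x_k-B_k^{-1}g_k,\qquad B_{k+1}=\mathcal U(B_k,u_k,Au_k),\qquad k=0,1,2,\dots,
\end{equation}
for the function $f(x)=\frac12\|x-x_\star\|_A^2$ on $\mathbb R^n$. Here $\|x\|_A^2=x^\top Ax$, $g_k=\nabla f(x_k)$, and the update $\mathcal U$ enforces $B_{k+1}u_k=Au_k$. The matrices $A$ and $B_0$ are symmetric positive definite. We fix $0<a<b$ with
\begin{equation}\label{ab}
aB_0\preceq A\preceq bB_0,\qquad\text{and put}\qquad \kappa=\frac ba,\qquad \rcg=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}

The convex Broyden family\ucite{Broyden} consists of the updates
\begin{equation}\label{broyden}
\mathcal U(B,u,y)=B+\frac{yy^\top}{u^\top y}-\frac{Buu^\top B}{u^\top Bu}
+\theta\,(u^\top Bu)\Bigl(\frac{y}{u^\top y}-\frac{Bu}{u^\top Bu}\Bigr)\Bigl(\frac{y}{u^\top y}-\frac{Bu}{u^\top Bu}\Bigr)^{\!\top},
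\end{equation}
where $\theta=\theta_k\in[0,1]$. Its endpoints are BFGS ($\theta=0$) and DFP ($\theta=1$). The classical correction direction is the step $s_k=x_{k+1}-x_k$. The \emph{image operator method} of Ji\ucite{Ji} uses instead
\begin{equation}\label{image}
u_k=B_k^{-1}(B_k-A)s_k=-B_k^{-1}g_{k+1},
\end{equation}
and obtains $Au_k$ from one more gradient. Equations \eqref{process}, \eqref{broyden} and \eqref{image} are Algorithm~1 of that paper, with the unit steps used in its experiments. If $u_k=0$, then $x_{k+1}=x_\star$, and we set all later iterates equal to $x_\star$. Ji's termination theorem \cite[Propositions 2.1 and 2.3]{Ji} gives $B_n=A$ when none of the directions vanishes, so $x_{n+1}=x_\star$.

With exact line searches and the classical directions, the Broyden family generates the iterates $x_k^{\rm cg}$ of the conjugate gradient (CG) method preconditioned by $B_0$\ucite{Dixon,Nazareth,Bourhis}. Its worst-case factor per iteration is then $\rcg$. Termination without line searches was obtained by Davidon\ucite{Davidon} and by Gay and Schnabel\ucite{GS}. Ansari-\"Onnestam and Forsgren\ucite{AF} use a different update to generate Krylov subspace Newton steps for arbitrary step sizes.

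For the classical directions with unit steps and $b\le1$, Rodomanov and Nesterov\ucite{RN} prove the linear factor $1-a$, together with superlinear bounds that depend on $n$. Specially chosen directions give faster superlinear rates\ucite{RNgreedy,KMT}. For example, the recent method of Kumada, Marumo and Takeda\ucite{KMT}, which also applies beyond quadratics, has the factor $1-1/(4\kappa)$ and a superlinear bound after $\tilde O(n+\kappa)$ iterations. We know of no convergence rate for the direction \eqref{image}.

\textbf{Motivation.} A termination theorem gives no control of the error before step $n$. The image operator method can reach high accuracy well before that step.

\begin{example}\label{ex}
Let $A=\operatorname{diag}(1,\dots,50)$ and $B_0=\lambda I$. As $\lambda$ increases from $50$ to $5000$, the iteration counts in \cite[Table 2]{Ji} behave as follows.
\begin{itemize}
\item They rise from $124$ to $11096$ for classical DFP, and from $55$ to $279$ for classical BFGS.
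\item With the image operator, both methods need $22$ iterations at first and level off at $36$.
\end{itemize}
\end{example}

To describe this phase of the iteration, define the \emph{worst-case convergence factor}
\begin{equation}\label{R}
R(a,b)=\limsup_{k\to\infty}\Bigl(\sup\frac{\|x_k-x_\star\|_A}{\|x_0-x_\star\|_A}\Bigr)^{1/k}.
\end{equation}
The supremum is over all dimensions, all $A,B_0$ satisfying \eqref{ab}, all $x_0\ne x_\star$ and all $\theta_j\in[0,1]$.

\textbf{Our contribution.} We prove the following results.
\begin{itemize}
\item At most $d$ updates are made, where $d$ is the number of distinct eigenvalues of $B_0^{-1}A$ other than $1$. For $b\le2$, the method is at least as accurate after $k$ updates as CG is after $k$ steps, on every instance (Theorem~\ref{thm:cg}).

\item We find $R(a,b)$ exactly when $a+8b\le9$ or $8a+b\ge9$ (Theorem~\ref{thm:main}, our main result). In particular, if $b\le1$ and $q=\min\{b,(3+a)/4\}$, then
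\[
R(a,b)=\frac{\sqrt q-\sqrt a}{\sqrt q+\sqrt a}\,
\biggl(\frac{\sqrt{q(1-a)}+\sqrt{a(1-q)}}{\sqrt q+\sqrt a}\biggr)^{2}.
\]
For $b=1$ this is $1-2\sqrt{3/\kappa}+O(1/\kappa)$, whereas exact line searches give $1-2/\sqrt\kappa+O(1/\kappa)$.

\item For $a\le1$, we have $R(a,b)<1$ if and only if $b<9$. For each fixed $b<9$, the quantity $1-R(a,b)$ is of order $\kappa^{-1/2}$ (Corollary~\ref{cor:nine}).

\item The image operator method for the generalized Powell-Symmetric-Broyden (PSB) family also has a rate $1-\Omega(\kappa^{-1/2})$, when $B_0\succeq A$ is a multiple of the weight matrix (Theorem~\ref{thm:psb}).
\end{itemize}

Several tools are borrowed. The extremal problem behind the formula is that of Lorentz's incomplete polynomials\ucite{Lorentz,ST}. The lower bound adapts the step-by-step sum rules for Jacobi matrices\ucite{KS}. The upper bound uses the subharmonicity of Lyapunov exponents\ucite{CS}. What we add is the reduction of the method to a recursion on spectral measures, and a comparison principle for that recursion.

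\textbf{Content.} Section~\ref{s2} gives the reduction and the improved termination theorem. Section~\ref{s3} determines the convergence factor. Section~\ref{s4} treats the generalized PSB family. Section~\ref{s5} returns to Example~\ref{ex}, and Section~\ref{s6} concludes.

\section{Improved Quadratic Termination}\label{s2}
The method is invariant under linear changes of variables. In this section and the next we therefore take $A=I$, so that $B_0^{-1}$ has its spectrum in $J=[a,b]$. Write $e_k=x_k-x_\star=g_k$. Lemma~\ref{lem:update}, Proposition~\ref{prop:reduce} and Lemma~\ref{lem:transfer} hold in any real Hilbert space, which we use for the lower bound.

We first describe a single update.

\begin{lemma}\label{lem:update}
Let $aI\preceq T\preceq bI$, $e\ne0$ and $v=Te/\|Te\|$. With respect to $\mathbb Rv\oplus v^\perp$, write
\[
T=\begin{pmatrix}\beta&h^\top\\ h&C\end{pmatrix},\qquad e=\xi v+e',\qquad \chi=h^\top C^{-1}h .
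\]
Then $\mathcal U(T^{-1},v,v)^{-1}=1\oplus T'$, where
\[
T'=C-\tau hh^\top,\qquad \tau=\frac{\theta}{\beta-(1-\theta)\chi}\in[0,1/\beta],\qquad aI\preceq T'\preceq bI .
\]
Moreover,
\begin{equation}\label{parallel}
T'e'=-\xi(1-\tau\chi)h,\qquad \xi(1-\tau\chi)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $T\succ0$, we have $\chi<\beta$. The blocks of $B=T^{-1}$ are
\[
B_{11}=(\beta-\chi)^{-1},\qquad B_{21}=-B_{11}C^{-1}h,\qquad B_{22}=C^{-1}+B_{21}B_{21}^\top/B_{11}.
\]
Substitution in \eqref{broyden} gives $\mathcal U(B,v,v)=1\oplus(C^{-1}+\theta B_{21}B_{21}^\top/B_{11})$. The second block lies between $C^{-1}\succeq b^{-1}I$ and $B_{22}\preceq a^{-1}I$. Its inverse is $C-\tau hh^\top$ by the Sherman--Morrison formula. The bound on $\tau$ follows from $\chi<\beta$.

As $Te$ is parallel to $v$, we have $\xi h+Ce'=0$. Applying $T'$ to $e'=-\xi C^{-1}h$ gives the identity in \eqref{parallel}. Finally, $\xi=e^\top Te/\|Te\|>0$ and $\tau\chi<1$.
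\end{proof}

We call $(T',e')$ the \emph{deflation} of $(T,e)$.

\begin{proposition}\label{prop:reduce}
Suppose that $u_0,\dots,u_{k-1}\neq0$. Let $V_k=\{u_0,\dots,u_{k-1}\}^\perp$, and let $r_k$ be the orthogonal projection of $e_k$ onto $V_k$. Then $B_k^{-1}=I\oplus T_k$ on $V_k^\perp\oplus V_k$, where $aI\preceq T_k\preceq bI$, and
\begin{equation}\label{chain}
e_{k+1}=(I-T_k)r_k,\qquad u_k=-T_ke_{k+1}.
\end{equation}
If $u_k\ne0$, then $(T_{k+1},r_{k+1})$ is the deflation of $(T_k,e_{k+1})$.
\end{proposition}

\begin{proof}
The block form holds for $k=0$. If it holds for $k$, then $e_{k+1}=(I-B_k^{-1})e_k=(I-T_k)r_k$ lies in $V_k$, and so does $u_k=-T_ke_{k+1}$. Hence the update changes only the block on $V_k$. It is unaffected by rescaling $u_k$, so Lemma~\ref{lem:update} applies to that block.
\end{proof}

Let $\K_j(T,v)=\operatorname{span}\{v,Tv,\dots,T^{j-1}v\}$. The error of $j$ steps of CG is
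\[
\varepsilon_j(T,e)=\operatorname{dist}\bigl(e,\K_j(T,Te)\bigr)=\min\{\|p(T)e\|:\ \deg p\le j,\ p(0)=1\}.
\]
The proof of the next theorem shows that one deflation is worth exactly one CG step.

\begin{theorem}\label{thm:cg}
Let $\delta=\max\{|1-a|,|1-b|\}$. For all $\theta_j\in[0,1]$ and all $k\ge0$,
\begin{equation}\label{cgbound}
\|x_{k+1}-x_\star\|_A\le\delta^{k+1}\|x_k^{\rm cg}-x_\star\|_A\le2\,\delta^{k+1}\rcg^{\,k}\|x_0-x_\star\|_A ,
\end{equation}
where CG starts at $x_0$. If $B_0^{-1}A$ has $d$ distinct eigenvalues other than $1$, then $x_{d+1}=x_\star$.
\end{theorem}

\begin{proof}
In the notation of Lemma~\ref{lem:update}, induction on $j$ gives
\[
\K_{j+1}(T,v)=\mathbb Rv\oplus\K_j(C,h),\qquad \K_j(C,h)=\K_j(T',h).
\]
By \eqref{parallel}, the last space is $\K_j(T',T'e')$. Therefore
\[
\varepsilon_j(T',e')=\varepsilon_{j+1}(T,e).
\]
Also $\varepsilon_j(T,(I-T)r)\le\delta\,\varepsilon_j(T,r)$, because $I-T$ commutes with $p(T)$. If $e_{k+1}\neq0$, Proposition~\ref{prop:reduce} now yields
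\[
\|e_{k+1}\|=\varepsilon_0(T_k,e_{k+1})\le\delta\,\varepsilon_1(T_{k-1},e_k)\le\dots\le\delta^k\varepsilon_k(T_0,e_1)\le\delta^{k+1}\varepsilon_k(T_0,e_0).
\]
This is the first inequality in \eqref{cgbound}, and the second is the Chebyshev bound for CG. The vector $e_1=(I-T_0)e_0$ lies in the sum of $d$ eigenspaces of $T_0$. Hence $\varepsilon_d(T_0,e_1)=0$ and $e_{d+1}=0$.
\end{proof}

\section{Sharp Convergence Properties for the Broyden Family}\label{s3}
Theorem~\ref{thm:cg} gives $R(a,b)\le\delta\rcg$. It replaces each factor $I-T_k$ by its norm, and so misses both the gain of $\sqrt3$ and the convergence for most $b\in(2,9)$. We now keep track of these factors.

\subsection{The Recursion for Spectral Measures}
A \emph{chain} is a sequence $(T_k,e_{k+1})$ generated by deflation and \eqref{chain} from an arbitrary pair $(T_0,e_1)$ with $aI\preceq T_0\preceq bI$ and $e_1\ne0$. A block of consecutive terms of a chain is again a chain. We attach the index $k$ to the quantities of Lemma~\ref{lem:update} for $(T_k,e_{k+1})$.

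Let $\sigma_k$ be the spectral measure of $T_k$ at the unit vector $v_k$. For $z\in\Omega=\C\setminus J$, put
\[
m_k(z)=\int\frac{d\sigma_k(t)}{z-t},\qquad
\phi_k(z)=\int\frac{1+\tau_k(t-\beta_k)}{z-t}\,d\sigma_k(t),\qquad
F_k(z)=h_k^\top(z-T_{k+1})^{-1}h_k .
\]
Put also $\gamma_k=\|(I-T_{k+1})h_k\|$ and $\psi_k=\gamma_k\phi_k$.

The mean of $\sigma_k$ is $\beta_k$, and $0\le\tau_k\le1/\beta_k$. Hence $(1+\tau_k(t-\beta_k))\,d\sigma_k$ is a probability measure on $J$, and
\begin{equation}\label{phibound}
\frac{\operatorname{dist}(z,J)}{\max_{t\in J}|z-t|^2}\le|\phi_k(z)|\le\frac1{\operatorname{dist}(z,J)} .
\end{equation}
For the left inequality, choose $|\zeta|=1$ with $\operatorname{Re}\bar\zeta(z-t)\ge\operatorname{dist}(z,J)$ for all $t\in J$, and estimate $\operatorname{Re}\zeta\phi_k(z)$.

\begin{lemma}\label{lem:transfer}
If $u_k\ne0$, then
\begin{gather}
\phi_k=(1+\tau_k(z-\beta_k))m_k-\tau_k,\qquad \phi_kF_k=(z-\beta_k)m_k-1,\label{mobius}\\
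T_{k+1}r_{k+1}=\|u_k\|\,\phi_k(0)h_k,\qquad \|u_{k+1}\|=|\psi_k(0)|\,\|u_k\|.\label{ratio}
\end{gather}
If also $u_{k+1}\ne0$, there is a $2\times2$ matrix $Z_k(z)$ with polynomial entries such that
\begin{equation}\label{triangular}
X_{k+1}^{-1}Z_kX_k=\begin{pmatrix}\psi_k&c_k\psi_k\\0&(1-z)^2/\psi_k\end{pmatrix},\qquad
X_k=\begin{pmatrix}m_k&1\\1&0\end{pmatrix},\qquad c_k=\frac{1+\tau_k(z-\beta_k)}{\phi_k}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$. The first identity in \eqref{mobius} follows from the definitions. Let $F^0=h^\top(z-C)^{-1}h$. The Schur complement and Sherman--Morrison formulas give
\[
mF^0=(z-\beta)m-1,\qquad (1+\tau F^0)F=F^0 .
\]
Thus $\phi=m(1+\tau F^0)$ and $\phi F=mF^0$, which proves \eqref{mobius}.

We have $F^0(0)=-\chi$ and $\xi=\|u\|\,v^\top T^{-1}v=-\|u\|\,m(0)$. So \eqref{parallel} is the first identity in \eqref{ratio}. It implies $u_{k+1}=-\|u\|\,\phi(0)(I-T')h$, and the second identity follows.

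In particular, $v_{k+1}=\pm(I-T')h/\gamma$. Since $(1-t)^2=(1-z)^2+(z-t)(2-z-t)$, we obtain
\[
\gamma^2m_{k+1}=(1-z)^2F+\ell,\qquad \ell(z)=h^\top(2-z-T')h .
\]
Define
\[
Z=\begin{pmatrix}(1-z)^2/\gamma&\ell/\gamma\\0&\gamma\end{pmatrix}
\begin{pmatrix}z-\beta&-1\\1+\tau(z-\beta)&-\tau\end{pmatrix}.
\]
By \eqref{mobius}, $Z(m,1)^\top=\psi\,(m_{k+1},1)^\top$, which gives the first column in \eqref{triangular}. The upper right entry there is $Z_{21}=c\psi$. The remaining entry follows from $\det Z=(1-z)^2$.
\end{proof}

\subsection{The Upper Bound}
For a chain, write $\Psi_j=\psi_0\cdots\psi_{j-1}$, so that $\|u_j\|/\|u_0\|=|\Psi_j(0)|$. Let $W_j$ be the supremum of $\|u_j\|/\|u_0\|$ over all chains, a chain that has stopped contributing zero. Then $W_1\le\delta\kappa$ and $W_{i+j}\le W_iW_j$, so $W=\lim_jW_j^{1/j}$ exists. Since $\|e_{k+1}\|\le\|u_k\|/a$ and $\|u_0\|\le b\delta\|e_0\|$, we have
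\begin{equation}\label{RW}
R(a,b)\le W.
\end{equation}
We may assume $W>0$. The first step is to find nearly extremal chains along which $\log|\Psi_j|$ is asymptotically linear in $j$.

\begin{lemma}\label{lem:blocks}
There are a harmonic function $U$ on $\Omega$ and chains of lengths $N_i\to\infty$ such that
\begin{equation}\label{linear}
\max_{0\le j\le N_i}\bigl|\log|\Psi^{(i)}_j(z)|-jU(z)\bigr|=o(N_i)
\end{equation}
locally uniformly on $\Omega$. Moreover, $U(0)=\log W$, $U(\bar z)=U(z)$, and $U(z)+\log|z|$ is bounded near $\infty$.
\end{lemma}

\begin{proof}
For each $N$, choose a chain with $|\Psi_N(0)|\ge W_N/2$. Then
\[
W_N/(2W_{N-j})\le|\Psi_j(0)|\le W_j\qquad(0\le j\le N),
\]
so $\log|\Psi_j(0)|=j\log W+o(N)$ uniformly in $j$. For $s\in[0,1]$ it follows that
\begin{equation}\label{YN}
Y_N(s,z):=\frac1N\log|\Psi_{\lfloor sN\rfloor}(z)|
=s\log W+\frac1N\sum_{j<\lfloor sN\rfloor}\log\Bigl|\frac{\phi_j(z)}{\phi_j(0)}\Bigr|+o(1),
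\end{equation}
with an error that is uniform in $s$ and independent of $z$.

By \eqref{phibound}, the summands are harmonic and locally bounded on $\Omega$, uniformly over all chains. They are therefore locally equicontinuous. By the Arzel\`a--Ascoli theorem, applied after linear interpolation in $s$, a subsequence of $Y_N$ converges locally uniformly on $[0,1]\times\Omega$. The limit $Y$ is harmonic in $z$, and it is Lipschitz in $s$ locally uniformly in $z$. Also $Y(s,0)=s\log W$.

Choose $s_0\in(0,1)$ at which $Y(\cdot,z)$ is differentiable for every $z$ in a countable dense subset of $\Omega$. The difference quotients at $s_0$ form a locally bounded family of harmonic functions. Hence they converge locally uniformly to a harmonic function $U$, and
\[
\sup_{0\le s\le\epsilon}|Y(s_0+s,z)-Y(s_0,z)-sU(z)|=o(\epsilon)\qquad(\epsilon\to0)
\]
locally uniformly.

Exhaust $\Omega$ by compact sets $\Omega_i$. For large $i$, take $N\ge i^2$ in the subsequence such that $|Y_N-Y|\le i^{-2}$ on $[0,1]\times\Omega_i$. From the $N$th chain, cut the block of length $N_i=\lfloor N/i\rfloor$ that starts at the index $\lfloor s_0N\rfloor$. For this block,
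\[
\log|\Psi_j^{(i)}(z)|=N\bigl(Y_N(s_0+j/N,z)-Y_N(s_0,z)\bigr)=jU(z)+o(N/i),
\]
which is \eqref{linear}. The other properties of $U$ follow from \eqref{YN}, \eqref{phibound} and $|\phi_j(\bar z)|=|\phi_j(z)|$.
\end{proof}

The function $U$ is defined only off $J$. The matrices $Z_k$ are polynomials, and this gives information across $J$.

\begin{lemma}\label{lem:sub}
The function $\Lambda=\max\{U,\ 2\log|1-z|-U\}$ agrees almost everywhere with a subharmonic function on $\C$.
\end{lemma}

\begin{proof}
Take the $i$th chain of Lemma~\ref{lem:blocks} and write $N=N_i$. By \eqref{triangular},
\[
X_N^{-1}Z_{N-1}\cdots Z_0X_0=
\begin{pmatrix}\Psi_N&\ \Psi_N\sum_{j<N}c_j(1-z)^{2j}\Psi_j^{-2}\\[2pt]0&(1-z)^{2N}/\Psi_N\end{pmatrix}.
\]
The matrices $X_j^{\pm1}$ and the functions $c_j$ are locally bounded on $\Omega$, uniformly over all chains. By \eqref{linear}, the diagonal entries have the exponential growth rates $U$ and $2\log|1-z|-U$. The rate of the $j$th term in the corner is at most the convex combination of these two rates with weights $1-j/N$ and $j/N$. Hence
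\[
\Lambda_i:=N^{-1}\log\|Z_{N-1}\cdots Z_0\|\longrightarrow\Lambda
\]
locally uniformly on $\Omega\setminus\{1\}$.

Each $\Lambda_i$ is subharmonic on $\C$. By the maximum principle on large discs, the sequence is locally bounded above on $\C$. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function \cite[Theorem 4.1.9]{Hormander}. The first case is excluded, and in the second the limit equals $\Lambda$ almost everywhere.
\end{proof}

For a probability measure $\nu$ on $J$, define
\[
\Phi_\nu(t)=\log|1-t|+\int\log|1-t/s|\,d\nu(s).
\]
We shall use a standard consequence of mollification and Caccioppoli's inequality. A locally bounded subharmonic function $S$ belongs to $H^1_{\rm loc}$, and $\int\nabla S\cdot\nabla\zeta\le0$ for every nonnegative $\zeta\in H^1$ with compact support.

\begin{theorem}\label{thm:upper}
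For all $0<a<b$ and every probability measure $\nu$ on $J$,
\[
\log R(a,b)\le\max_{t\in J}\Phi_\nu(t).
\]
\end{theorem}

\begin{proof}
Let $P(z)=\int\log|z-s|\,d\nu(s)$ and $K=\max_{t\in J}(\log|1-t|+P(t))$. Then $\max_J\Phi_\nu=K-P(0)$. By \eqref{RW} and Lemma~\ref{lem:blocks}, it suffices to prove $U+P\le K$ on $\Omega$. Fix $\epsilon>0$ and put
\[
D=U+P-K-\epsilon,\qquad \varphi=\max\{D,0\},\qquad S=\max\{\Lambda+P-K-\epsilon,\,0\}.
\]
The function $D$ is harmonic on $\Omega$ and bounded near $\infty$, so it is harmonic at $\infty$ as well. By Lemma~\ref{lem:sub}, $S$ is a locally bounded subharmonic function on $\C$, up to a null set.

By upper semicontinuity, $J$ has a bounded open neighbourhood $O$ on which $\log|1-z|+P<K+\epsilon$. At a point of $O\setminus J$ where $\varphi>0$, we have $U>\log|1-z|$ and hence $\Lambda=U$. Thus
\begin{equation}\label{phiS}
\varphi=S\quad\text{on the open set }\{z\in O\setminus J:\ \varphi(z)>0\}.
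\end{equation}
Now $\varphi$ is locally Lipschitz on $\Omega$, and \eqref{phiS} gives $\varphi\le S$ and $|\nabla\varphi|\le|\nabla S|$ almost everywhere on $O$. So $\varphi$ belongs to $H^1$ on each upper half-disc. Since $\varphi(\bar z)=\varphi(z)$, even reflection shows that $\varphi\in H^1_{\rm loc}(\C)$.

Take $\vartheta\in C_c^\infty(O)$ with $0\le\vartheta\le1$ and $\vartheta=1$ near $J$. The gradient of $\vartheta\varphi$ vanishes almost everywhere on $\{\varphi=0\}$. Therefore \eqref{phiS} gives
\[
\int\nabla\varphi\cdot\nabla(\vartheta\varphi)=\int\nabla S\cdot\nabla(\vartheta\varphi)\le0 .
\]
The function $(1-\vartheta)\varphi$ is bounded and vanishes near $J$, and $|\nabla D|=O(|z|^{-2})$ at infinity. Integration by parts gives
\[
\int\nabla\varphi\cdot\nabla((1-\vartheta)\varphi)=\int\nabla D\cdot\nabla((1-\vartheta)\varphi)=0 .
\]
Adding the two relations, we get $\int|\nabla\varphi|^2\le0$, so $\varphi$ is constant.

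If the constant were positive, then $\Lambda+P$ would be constant almost everywhere on $O$, by \eqref{phiS}. This is impossible, because $\Delta(\Lambda+P)\ge2\pi\nu$ as distributions and $\nu(O)=1$. Hence $\varphi=0$, and we let $\epsilon\to0$.
\end{proof}

\begin{remark}
Let $p$ have degree $j\geq1$, all its zeros in $J$, and $p(0)=1$. Taking for $\nu$ its normalized zero counting measure gives $R(a,b)^j\le\max_J|(1-t)^jp(t)|$. Thus the worst-case factor obeys the bound that would hold if the unit steps commuted with the deflations. They do not commute, since each deflation changes the spectrum of $T_k$.
\end{remark}

\subsection{The Lower Bound}
Fix an interval $[p,q]\subset J$ with $p<q$ and $1\notin[p,q]$. We recall some classical formulas\ucite{ST} for its complement in the Riemann sphere. The harmonic measures at $\infty$ and at a real point $y\notin[p,q]$ are
\[
d\omega_\infty(t)=\frac{dt}{\pi\sqrt{(t-p)(q-t)}},\qquad
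d\omega_y(t)=\frac{\sqrt{(y-p)(y-q)}}{|y-t|}\,d\omega_\infty(t).
\]
The Green function with pole at such a point $y$, or at $y=\infty$, is
\[
\G(z,y)=\log\Bigl|\frac{w(z)+w(y)}{w(z)-w(y)}\Bigr|,\qquad w(z)=\sqrt{\frac{z-p}{z-q}},\qquad w(\infty)=1,
\]
extended by zero for $z\in[p,q]$. We have
\begin{equation}\label{potentials}
\begin{aligned}
\int\log|z-t|\,d\omega_\infty(t)&=\G(z,\infty)+\log\tfrac{q-p}4,\\
\int\log|z-t|\,d\omega_y(t)&=\log|z-y|+\G(z,y)-\G(y,\infty).
\end{aligned}
\end{equation}
Put $\Gamma(z)=2\G(z,\infty)-\G(z,1)$ and
\begin{equation}\label{rho}
\rho(p,q):=e^{-\Gamma(0)}=\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p}\,
\biggl(\frac{\sqrt{q\,|1-p|}+\sqrt{p\,|1-q|}}{\sqrt q+\sqrt p}\biggr)^{2}.
\end{equation}

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there is a problem of dimension $2k$, with $pB_0\preceq A\preceq qB_0$ and $x_0\neq x_\star$, on which every choice of $\theta_j\in[0,1]$ gives
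\[
\|x_k-x_\star\|_A\ge\rho(p,q)^k\,\|x_0-x_\star\|_A .
\]
\end{theorem}

\begin{proof}
We first run the method in $L^2(\omega_0)$, with $A=I$, $e_0=1$, and $T_0=B_0^{-1}$ equal to multiplication by $t$. By Lemma~\ref{lem:update}, every $T_j$ has its spectrum in $[p,q]$. Let $\mu_j$ be the spectral measure of $T_j$ at $r_j$. A prime on a measure denotes the density of its absolutely continuous part. We claim that
\begin{equation}\label{entropy}
\int\log(\mu_j'/\omega_0')\,d\omega_0=2j\log\rho(p,q).
\end{equation}
This holds for $j=0$, because $\mu_0=\omega_0$. Assume it for $j$. Then $\mu_j'>0$ almost everywhere on $[p,q]$, so $u_j\ne0$.

By \eqref{chain}, $\|u_j\|^2\sigma_j=t^2(1-t)^2\mu_j$. By \eqref{ratio}, the Stieltjes transform of $t^2\mu_{j+1}$ is $\|u_j\|^2\phi_j(0)^2F_j$. On the real axis, \eqref{mobius} expresses $F_j$ as a real M\"obius transform of $m_j$ with determinant one. Hence the boundary values satisfy $\operatorname{Im}F_j=\operatorname{Im}m_j/|\phi_j|^2$ almost everywhere, and Stieltjes inversion gives
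\begin{equation}\label{density}
\mu_{j+1}'(t)=(1-t)^2\,\frac{\phi_j(0)^2}{|\phi_j(t+i0)|^2}\,\mu_j'(t).
\end{equation}

The function $(z-p)\phi_j(z)$ is an average of the functions $(z-p)/(z-t)$ over $t\in[p,q]$. It therefore omits $(-\infty,0]$ on the complement of $[p,q]$ in the sphere, and its logarithm has bounded imaginary part. Transplanted to the unit disc, this logarithm lies in the Hardy space $H^2$, so it is the Poisson integral of its boundary values. The moduli on the two sides of $[p,q]$ agree, and thus
\[
\int\log|(t-p)\phi_j(t+i0)|\,d\omega_0=\log|p\,\phi_j(0)| .
\]
Using \eqref{potentials} with $y=0$, at $z=p$ and at $z=1$, we find
\[
\int\log\Bigl|\frac{\phi_j(t+i0)}{\phi_j(0)}\Bigr|\,d\omega_0=\G(0,\infty),\qquad
\int\log|1-t|\,d\omega_0=\G(0,1)-\G(0,\infty).
\]
By \eqref{density}, the left side of \eqref{entropy} changes by $-2\Gamma(0)$ from $j$ to $j+1$. This proves the claim. Jensen's inequality now gives
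\[
\|e_k\|^2\ge\|r_k\|^2\ge\int(\mu_k'/\omega_0')\,d\omega_0\ge\rho(p,q)^{2k}\|e_0\|^2 .
\]

It remains to pass to finite dimension. By Lemma~\ref{lem:update}, $B_{j+1}^{-1}-B_j^{-1}$ has its range in the span of $u_j$ and $B_j^{-1}u_j$. It is determined by these vectors, $e_{j+1}$ and $\theta_j$, because $\beta_j-\chi_j=\|u_j\|/\xi_j$. By induction, $e_{j+1}$, $u_j$ and $B_j^{-1}u_j$ are polynomials of degrees at most $2j+1$, $2j+2$ and $2j+3$. So the computation of $e_k$ applies $T_0$ only to polynomials of degree at most $2k-2$. It is unchanged if $T_0$ is compressed to the polynomials of degree less than $2k$. This compression has dimension $2k$ and spectrum in $[p,q]$.
\end{proof}

\subsection{The Exact Factor and the Stability Threshold}
The two bounds meet for a suitable choice of $[p,q]$ and $\nu$.

\begin{theorem}\label{thm:main}
Let $0<a<b$, and let $\rho$ be given by \eqref{rho}. Then
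\[
\boxed{\;R(a,b)=\begin{cases}
\rho\bigl(a,\ \min\{b,\tfrac{3+a}4\}\bigr)&\text{if }a+8b\le9,\\[4pt]
\rho\bigl(\max\{a,\tfrac{3+b}4\},\ b\bigr)&\text{if }8a+b\ge9 .
\end{cases}\;}
\]
The first case contains $b\le1$, and the second contains $a\ge1$. In both cases the upper limit in \eqref{R} is a limit, and its value is unchanged if any one rule for choosing $\theta_j\in[0,1]$ is prescribed.
\end{theorem}

\begin{proof}
Let $p,q$ be the two arguments of $\rho$ in the statement. In the first case $a<1$ and $p<q<1$. In the second case $b>1$ and $1<p<q$. By Theorem~\ref{thm:lower}, all assertions follow once we show $R(a,b)\le\rho(p,q)$.

The numbers $|1-p|$ and $|1-q|$ differ by a factor of at most $4$. Hence $d\omega_1/d\omega_\infty\le2$, and
\[
\nu=2\omega_\infty-\omega_1
\]
is a probability measure. By \eqref{potentials} and $\Phi_\nu(0)=0$, we have $\Phi_\nu=\Gamma-\Gamma(0)$. In view of Theorem~\ref{thm:upper}, it suffices to prove $\Gamma\le0$ on $J$. Since $\Gamma=0$ on $[p,q]$, we are done if $[p,q]=J$.

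Otherwise the factor is exactly $4$. Put $x=(1-t)/(1-a)$ in the first case and $x=(t-1)/(b-1)$ in the second. Then $[p,q]$ becomes $[\frac14,1]$, and the hypothesis says that $J$ becomes a subset of $[-\frac18,1]$. The map
\[
x=\tfrac58-\tfrac3{16}(\zeta+\zeta^{-1})
\]
takes the unit disc conformally onto the complement of $[\frac14,1]$. It sends $\zeta=0,\ 2-\sqrt3,\ \frac13,\ 1$ to $x=\infty,\ -\frac18,\ 0,\ \frac14$. For $0<\zeta\le1$, conformal invariance of the Green function gives
\[
e^{\Gamma}=\frac{|3\zeta-1|}{\zeta^2(3-\zeta)} .
\]
The identities
\[
\zeta^2(3-\zeta)-(3\zeta-1)=(1-\zeta)^3,\qquad
\zeta^2(3-\zeta)+(3\zeta-1)=(1+\zeta)(4\zeta-\zeta^2-1)
\]
now show that
\begin{equation}\label{sign}
\Gamma<0\ \text{ for }-\tfrac18<x<\tfrac14,\qquad \Gamma=0\ \text{ at }x=-\tfrac18,\qquad \Gamma>0\ \text{ for }x<-\tfrac18 .
\end{equation}
In particular, $\Gamma\le0$ on $J$.
\end{proof}

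We next compare this factor with the one for exact line searches.

\begin{corollary}\label{cor:speed}
For fixed $0<b<9/8$,
\[
\lim_{a\to0}\frac{\log R(a,b)}{\log\rcg}=
\begin{cases}2-\sqrt{1-b}&\text{if }b\le3/4,\\ \sqrt{3b}&\text{if }b\ge3/4.\end{cases}
\]
\end{corollary}

\begin{proof}
Let $q_0=\min\{b,3/4\}$. Expanding \eqref{rho} gives $-\log R(a,b)\sim2\sqrt{a/q_0}\,(2-\sqrt{1-q_0})$, while $-\log\rcg\sim2\sqrt{a/b}$.
\end{proof}

If $B_0$ is never updated, unit steps converge on all problems satisfying \eqref{ab} exactly when $b<2$. For the image operator method, the threshold for dimension-free linear convergence is $9$.

\begin{corollary}\label{cor:nine}
Let $a\le1$. If $b<9$, then $R(a,b)\le\rcg^{\,\eta}$ for some $\eta>0$ depending only on $b$. If $b=9$, then $R(a,b)=1$, and if $b>9$, then $R(a,b)>1$. For fixed $b<9$, we have $1-R(a,b)=\Theta(\kappa^{-1/2})$ as $\kappa\to\infty$.
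\end{corollary}

\begin{proof}
For $b\le2$, Theorem~\ref{thm:cg} allows $\eta=1$. Let $b>2$. Take $[p,q]=[\frac{3+b}4,b]$, $\nu_b=2\omega_\infty-\omega_1$ and $\rho_b=\rho(p,q)$. The point $t=0$ corresponds to $x=-1/(b-1)$. By \eqref{sign}, $\rho_b-1$ has the sign of $b-9$. Theorem~\ref{thm:main} thus settles the case $b\ge9$.

For $2<b<9$, define $\eta\in(0,1)$ by $(1-\eta)\log\rho_b+\eta\log(b-1)=0$. Let $\omega^J$ be the arcsine measure of $J$, and put $\nu=(1-\eta)\nu_b+\eta\,\omega^J$. The first formula in \eqref{potentials}, applied to $J$, gives
\[
\Phi_\nu(t)=(1-\eta)\Phi_{\nu_b}(t)+\eta\log|1-t|+\eta\log\rcg\qquad(t\in J).
\]
On $[a,1]$ the first two terms are nonpositive, since $\nu_b$ is supported in $(1,b]$. On $[1,b]$ their sum is at most $(1-\eta)\log\rho_b+\eta\log(b-1)=0$, by \eqref{sign}. Theorem~\ref{thm:upper} yields $R(a,b)\le\rcg^{\,\eta}$.

The last assertion follows from this bound, Corollary~\ref{cor:speed}, and $R(a,b)\ge R(a,\min\{b,1\})$ for $a<1$.
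\end{proof}

For $a\le1$ and $b>9$, Theorem~\ref{thm:lower} thus gives problems on which the error at iteration $n/2$ is exponentially large in $n$, although the method terminates by iteration $n+1$.

\section{Convergence Properties for the Generalized PSB Family}\label{s4}
Let $M$ be symmetric and nonsingular. The generalized PSB update along $u_k$ is characterized by
\begin{equation}\label{psb}
M(B_{k+1}-A)M=\Pi_k\,M(B_k-A)M\,\Pi_k,
\end{equation}
where $\Pi_k$ is the orthogonal projector onto $(M^{-1}u_k)^\perp$. Its image operator direction is $u_k=M^2(B_k-A)s_k$; see \cite[Proposition 3.2 and Algorithm 2]{Ji}. The reduction of Section~\ref{s2} does not apply to this method. We use a potential of the kind employed for CG by Karimi and Vavasis\ucite{KV}.

\begin{theorem}\label{thm:psb}
Let $B_0$ be a positive multiple of $M^{-2}$, and let \eqref{ab} hold with $b\le1$. Then the image operator PSB method with unit steps is well defined, and
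\[
f(x_{k+1})\le2\Bigl(1+\frac1{2\sqrt\kappa}\Bigr)^{-k}f(x_0)\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
Rescaling $M$ does not change the iterates. After a change of variables we may therefore assume $M=B_0=I$ and $aI\preceq A\preceq bI$. Then $u_k=(B_k-A)s_k=-g_{k+1}$, and we may suppose that $g_1,\dots,g_{k+1}\neq0$.

Let $Q_k$ be the orthogonal projector onto $\{g_1,\dots,g_k\}^\perp$. Induction with \eqref{psb} gives
\[
E_k:=B_k-A=Q_k(I-A)Q_k\succeq0,\qquad Q_kg_{k+1}=g_{k+1}.
\]
In particular, $B_k\succ0$. Let $\hat x_k$ minimize $f$ on $x_k+\ker Q_k$, and define
\[
L_k=f(\hat x_k)+\frac a2\|Q_ke_k\|^2,\qquad\text{so that}\qquad L_k\le2f(x_k).
\]
Write $f_+=f(x_{k+1})$, $d=Q_ks_k$, $w=Q_ke_{k+1}$ and $y=x_{k+1}-\hat x_k$. Note that $Q_ky=d$.

\textbf{The unit step.} The point $x_{k+1}$ minimizes $f(x)+\frac12(x-x_k)^\top E_k(x-x_k)$, whose Hessian is $B_k$. Comparing the values at $\hat x_k$ and $x_{k+1}$ gives
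\[
2\bigl(f(\hat x_k)-f_+\bigr)\ge y^\top B_ky=y^\top Ay+d^\top(I-A)d .
\]
If $d\ne0$, let $c=d^\top A^{-1}d/\|d\|^2$. The Cauchy--Schwarz inequality gives $y^\top Ay\ge\|d\|^2/c$. From $A+abA^{-1}\preceq(a+b)I$ we get $d^\top Ad\le(a+b-abc)\|d\|^2$. Since $b\le1$,
\[
1/c+1-a-b+abc\ge1-(\sqrt b-\sqrt a)^2\ge\kappa^{-1/2}.
\]
Hence, also when $d=0$,
\begin{equation}\label{descent}
f(\hat x_k)-f_+\ge\frac{\|d\|^2}{2\sqrt\kappa}.
\end{equation}
We have $Q_ke_k=w-d$, $\frac a2\|w\|^2\le f_+$ and $a\le1/\kappa$. Therefore
\[
\frac a2\bigl(\|w\|^2-\|Q_ke_k\|^2\bigr)\le a\|w\|\|d\|
\le\frac{\|d\|^2}{2\sqrt\kappa}+\frac{a^2\sqrt\kappa}2\|w\|^2
\le\frac{\|d\|^2}{2\sqrt\kappa}+\frac{f_+}{\sqrt\kappa}.
\]
With \eqref{descent}, this yields $f_++\frac a2\|w\|^2\le L_k+f_+/\sqrt\kappa$.

\textbf{The update.} Put $g=g_{k+1}$. Then $g\in\ker Q_{k+1}$ and $g^\top w=g^\top e_{k+1}=2f_+$, so
\[
f(\hat x_{k+1})\le f_+-\frac{\|g\|^2}{2b},\qquad \|Q_{k+1}e_{k+1}\|^2=\|w\|^2-\frac{4f_+^2}{\|g\|^2}.
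\]
Since $\|g\|^2/(2b)+2af_+^2/\|g\|^2\ge2f_+/\sqrt\kappa$, we conclude that
\[
L_{k+1}\le L_k-\frac{f_+}{\sqrt\kappa}\le L_k-\frac{L_{k+1}}{2\sqrt\kappa}.
\]
The theorem follows from $f_+\le f(\hat x_k)\le L_k$ and $L_0\le2f(x_0)$.
\end{proof}

\section{Comparison with Numerical Experiments}\label{s5}
In Example~\ref{ex} we have $a=1/\lambda$, $b=50/\lambda$ and $\rcg\approx0.752$. Table~\ref{tab} evaluates Theorem~\ref{thm:main} for these values. Its third row divides the limiting count $36$ by the predicted gain over exact line searches. Its last row is quoted from \cite[Table 2]{Ji}; we ran no new experiments.

\begin{table}[!htbp]
\centering\small
\begin{tabular}{lcccccc}
\toprule
$\lambda$&50&100&200&500&1000&5000\\
\midrule
$R(a,b)$&0.610&0.692&0.724&0.741&0.747&0.751\\
Gain $\log R/\log\rcg$&1.734&1.292&1.133&1.051&1.025&1.005\\
$36$ divided by the gain&20.8&27.9&31.8&34.3&35.1&35.8\\
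Reported count, BFGS and DFP&22&29&33&35&36&36\\
\bottomrule
\end{tabular}
\caption{The exact factor and the reported iteration counts of the image operator methods.}\label{tab}
\end{table}

The formula follows the observed dependence on $\lambda$, and it is consistent with the equal counts for BFGS and DFP. This is only an illustration, since $R$ is a worst case over all dimensions.

\begin{remark}
All comparisons above are per iteration. An image operator iteration uses two gradients, as does an iteration that finds the exact step length from a trial gradient and then evaluates the new gradient. Linear CG avoids the second evaluation by a recurrence. Per product with $A$, its worst-case rate remains the better one, because the gains in Corollary~\ref{cor:speed} are below $2$.
\end{remark}

\section{Conclusion}\label{s6}
For the convex Broyden family with unit steps, the image operator gives much more than termination after $n$ updates. Section~\ref{s2} bounds the number of updates by the number of distinct eigenvalues and compares every iterate with CG. Section~\ref{s3} finds the exact worst-case factor and the stability threshold $9$. Section~\ref{s4} obtains a rate of the same order for the generalized PSB family.

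In the range $(9-a)/8<b<9-8a$ we have proved an upper bound and the order of $1-R(a,b)$, but not its exact value. We do not know whether Theorem~\ref{thm:upper} is sharp there. Our results concern quadratics in exact arithmetic, and they do not cover Broyden's ``good'' method or limited-memory updates.

\end{document}
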